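# Subpolynomial Rates for Bayesian Estimation of Periodic Drifts from Noisy Signal Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The periodic drift of an exactly observed diffusion can be estimated nonparametrically at a polynomial rate in the observation time $T$. We show that this fails, even for typical drifts, once the increments are observed in white noise. For non-degenerate model and measurement errors, in any dimension and for any linear observation operator, the data laws generated by a bounded set of periodic drifts have metric entropy at most $\exp(C\sqrt{\log T\log\log T})$. Under any prior with a polynomial small-ball exponent, no estimator is therefore more accurate than $\exp(-C'\sqrt{\log T\log\log T})$. We then prove that this order is attained for gradient drifts, isotropic model errors, noisy observations of all components, and Gaussian priors of finite and sufficiently high smoothness. In that setting, for almost every drift, the posterior contracts modulo translations at the rate $\exp(-\Theta(\sqrt{\log T\log\log T}))$.

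## 1. Introduction

This paper is motivated by the problem of learning a velocity field from noisy measurements of the position increments of a particle. Nüsken, Reich and Rozdeba [1] derived McKean–Vlasov equations for the resulting joint posterior of states and parameters, together with an ensemble Kalman–Bucy approximation. One of their experiments places a Gaussian process prior on a periodic drift. They recovered the drift only when the measurement error was small, and they named a rigorous analysis of the nonparametric case as a future task. The experiment leaves open whether the difficulty lies in the algorithm or in the data.

Without measurement errors the problem is well understood. Gaussian priors were proposed in [2] and shown to contract at polynomial rates in [3,4], with multi-dimensional versions in [5,6]. Polynomial rates persist if *positions* are observed at high frequency with independent errors [7]. Errors in the *increments* accumulate, so that the observer no longer knows where the drift is being evaluated. Subsequent work on correlated model and measurement errors has addressed the well-posedness and robustness of the filters [8,9] and parametric linear models [10]. We are not aware of a published nonparametric rate for the observation model of [1].

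Related alignment problems might suggest that typical drifts are easy to learn. In multi-reference alignment, special signals are much harder to recover than generic ones [11], and generic signals need a sample size which is only polynomial in the dimension [12]. Randomness of the signal also helps in trace reconstruction [13]. See [14] for the related question of identifying a periodic scenery along a random walk.

In this paper, we show that typical drifts cannot be learned at any polynomial rate, and we identify the rate that takes its place. Our first result bounds the number of distinguishable data laws. It covers bounded measurable periodic drifts in every dimension, provided that the model and measurement errors are non-degenerate. For priors with a polynomial small-ball exponent, it implies that a polynomial rate requires a measurement error which is itself polynomially small in $T$. Our second result is a matching bound for the exact posterior, under Gaussian priors on gradient drifts, with isotropic model errors and all components observed. It includes the prior of [1] with regularity parameter $p\ge2$, taken on mean-zero functions as in [3,4]. The two bounds agree up to the constant in the exponent.

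Several ingredients have precedents. Deducing instability from an entropy bound goes back to Mandache [15]; see also [16]. We obtain our bound by eliminating high frequencies, as in the Mori–Zwanzig formalism [17], and by separating variables on dyadic scales, as in fast multipole methods [18]. For the converse, we recover inner products from the data and combine them with controllability, in the spirit of the boundary control method [19]. The controllability estimate comes from a cascade through independent frequency bands of the random drift. The passage to the posterior is a quantitative form of Doob's argument [20].

Section 2 states the results. Sections 3 and 4 prove the lower and the upper bound on the estimation error, respectively.

## 2. Mathematical problem formulation

We consider a signal $X_t\in\mathbb R^d$ and observations $Y_t\in\mathbb R^{N_y}$ given by

$$
{\rm d}X_t=f(X_t)\,{\rm d}t+G\,{\rm d}W_t,\qquad {\rm d}Y_t=H\,{\rm d}X_t+R^{1/2}{\rm d}V_t,\tag{1}
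$$

with known initial values and independent standard Brownian motions $W$ and $V$. The matrices are known and $Q=GG^{\rm T}$ is invertible. A *drift* is a bounded measurable map $f:\mathbb R^d\to\mathbb R^d$ which is $2\pi$-periodic in each coordinate. The law of $Y_{[0,T]}$ is denoted by $\mathbb P_f^T$.

We quantify the measurement error by a number $r\in(0,1/2]$ such that

$$
R\ge r\,(HQH^{\rm T}+R).\tag{2}
$$

Such a number exists whenever $R$ is positive definite. We set

$$
\ell_T=\sqrt{\log T\,\log\log T},\qquad \ell_{T,r}=\sqrt{\log T\,\log(r^{-1}\log T)},
$$

so that $\ell_{T,r}\sim\ell_T$ for fixed $r$.

Tori carry normalised Lebesgue measure, $e_k(x)=e^{ik\cdot x}$, and hats denote Fourier coefficients. Errors are measured by

$$
\operatorname{dist}(f,g)=\min_\tau\|f-g(\cdot+\tau)\|_{L^2}.
$$

Section 4.5 explains why translations must be factored out. Given a prior $\Pi_0$ on drifts, $\Pi_T$ denotes the posterior given $Y_{[0,T]}$. We say that $\Pi_0$ has a *polynomial small-ball exponent* if, for some $\gamma>0$ and all small $\varepsilon$,

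$$
\sup_g\,\Pi_0\big(f:\operatorname{dist}(f,g)\le\varepsilon\big)\le\exp(-\varepsilon^{-\gamma}).\tag{3}
$$

**Example 1.** Let $s>0$ and

$$
f=\nabla F,\qquad F=\sum_{k\in\mathbb Z^d\setminus\{0\}}\hat F_ke_k,\qquad \mathbb E|\hat F_k|^2\asymp|k|^{-2s-2-d},\tag{4}
$$

where the $\hat F_k$ are centred circular complex Gaussians, independent except for $\hat F_{-k}=\overline{\hat F_k}$. Then $f\in C^{s'}$ almost surely for all $s'<s$.

The event in (3) confines each $|k||\hat F_k|$ to an interval of length $2\varepsilon$, which has probability at most $C\varepsilon|k|^{s+d/2}$. Multiplying over the independent modes with $|k|\le c\,\varepsilon^{-1/(s+d/2)}$ proves (3). For $d=1$ and $s=p-1/2$, the class (4) contains the prior on mean-zero drifts with precision operator $\eta[(-\Delta)^p+\kappa I]$.

**Theorem 1 (Entropy of the data laws).** *There are constants $C_*$ and $T_0$, depending only on $d$ and $Q$, with the following property. Let $T\ge T_0$ and assume (2) with $r\in[1/T,1/2]$. Then there are drifts $f_1,\dots,f_n$ with*

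$$
\log n\le\exp(C_*\ell_{T,r})
$$

*such that every drift with $\|f\|_\infty\le\log T$ satisfies $\min_j\|\mathbb P_f^T-\mathbb P_{f_j}^T\|_{\rm TV}\le T^{-2}$.*

**Corollary 1.** *Assume in addition (3), and put $\varepsilon_T=\exp(-(C_*+1)\ell_{T,r}/\gamma)$. For large $T$, every possibly randomised estimator $\tilde f$ based on $Y_{[0,T]}$ satisfies*

$$
\int_{\|f\|_\infty\le\log T}\mathbb P_f^T\big(\operatorname{dist}(f,\tilde f)\le\varepsilon_T\big)\,\Pi_0({\rm d}f)\le2T^{-2}.
$$

*In particular, no polynomial rate is attainable if $r=T^{-o(1)}$.*

**Theorem 2 (Posterior contraction).** *Let $H=I$, let $Q$ be a positive multiple of the identity, and fix a positive definite $R$. Let $\Pi_0$ be given by (4) with $s>\max(1,d/2-1)$. There are constants $0<c<C$ such that, for $\Pi_0$-almost every $f$ and almost every observation path generated by $f$,*

$$
\Pi_T\Big(g:\ e^{-C\ell_T}\le\operatorname{dist}(f,g)\le e^{-c\,\ell_T}\Big)\longrightarrow1
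$$

*as $T\to\infty$ through the integers.*

This rate is slower than every power of $1/T$ and faster than every power of $1/\log T$. For $d\le4$ the smoothness assumption is simply $s>1$.

## 3. The information content of noisy increments

In this section, constants depend only on $d$ and $Q$, the time $T$ is large, and $\ell=\ell_{T,r}$. We begin with two reductions.

First, we replace $X$ by $Q^{-1/2}(X-X_0)$. The new signal starts at zero and has unit diffusion matrix. Its drift, still called $f$, is periodic with respect to a fixed lattice and is bounded by $L=C\log T$. Frequencies range over the dual lattice. Put

$$
\rho=\sqrt{1-r},\qquad B_t=\rho X_t+\sqrt r\,V'_t,
$$

with an independent Brownian motion $V'$. By (2), $Y-Y_0$ has the law of $\rho^{-1}HQ^{1/2}B$ plus an independent Brownian motion with covariance $R-\frac r{1-r}HQH^{\rm T}\ge0$. It therefore suffices to prove Theorem 1 for the observations $B$.

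Second, we switch off the drift on $[0,\delta]$, where $\delta=T^{-6}$. By Girsanov's theorem and Pinsker's inequality, this changes each law by at most $L\sqrt\delta\le T^{-2}/4$ in total variation.

Expectations in this section refer to the law with zero drift. Under this law $B$ is a standard Brownian motion, and we write $(\mathcal F_t)$ for its filtration. The unnormalised filtering density $u=u^f$ on the torus solves the Zakai equation

$$
{\rm d}u=\tfrac12\Delta u\,{\rm d}t-\rho\nabla u\cdot{\rm d}B-\nabla\cdot(fu)\,{\rm d}t+\rho fu\cdot{\rm d}B,\qquad t\ge\delta.\tag{5}
$$

At time $\delta$ it agrees with the solution for zero drift,

$$
\hat u^0_t(k)=\exp\big(-\tfrac r2\,k\cdot k\,t-i\rho\,k\cdot B_t\big).
$$

The likelihood of the data is $\hat u^f_T(0)$. Moreover, $\mathbb E\|u_t\|_{L^1}$ is non-increasing for every square-integrable solution of (5), whether positive or not. These facts are recalled in Appendix A.

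### 3.1. Elimination of the high frequencies

Let $\mathcal H$ be the Hilbert space of complex progressively measurable processes on $[\delta,T]$, with squared norm $\mathbb E\int|w_t|^2{\rm d}t$. For $k\in\mathbb C^d$ and $\phi\in\mathcal H^d$, define $w=\mathcal R(k)\phi$ by

$$
{\rm d}w=-\big(\tfrac12k\cdot k\,w+ik\cdot\phi\big){\rm d}t+\rho\,(\phi-ikw)\cdot{\rm d}B,\qquad w_\delta=0.\tag{6}
$$

Here the dot product is bilinear. Let $\mathcal R$ act as $\mathcal R(k)$ on the $k$th Fourier mode. Then (5) is the equation $u=u^0+\mathcal R(fu)$ in $\mathcal H\otimes L^2$.

**Lemma 1.** *The maps $k\mapsto\mathcal R(k)$ and $k\mapsto\hat u^0(k)\in\mathcal H$ are entire. On the cone $\mathcal C=\{k:|{\rm Im}\,k|^2<r|k|^2/4\}$,*

$$
\|\mathcal R(k)\|\le\frac9{r|k|},\qquad\|\hat u^0(k)\|^2\le\frac2{r|k|^2}\,e^{-r\delta|k|^2/2}.
$$

*Proof.* The coefficients in (6) are polynomials in $k$, and the Picard iteration converges locally uniformly in $k$. This gives analyticity of $\mathcal R(k)$. The same argument applies to $\hat u^0(k)$, which solves the homogeneous equation.

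On $\mathcal C$ we have

$$
{\rm Re}(k\cdot k)-\rho^2|k|^2=r|k|^2-2|{\rm Im}\,k|^2\ge r|k|^2/2 .
$$

Itô's formula therefore yields

$$
\frac{\rm d}{{\rm d}t}\mathbb E|w|^2\le\mathbb E\Big[-\frac r2|k|^2|w|^2+4|k||w||\phi|+|\phi|^2\Big].\tag{7}
$$

After integration in time, $x=|k|\|w\|/\|\phi\|$ satisfies $rx^2/2\le4x+1$. Hence $x\le9/r$. With $\phi=0$ and $w_0=1$, the same inequality gives the second bound. ∎

The cone $\mathcal C$ is where the measurement error enters the argument. It is empty for $r=0$.

Let $P$ project onto the frequencies $|k|\le K$, where $K=9Le^\ell/r$. Note that $K\le T^3$. Put $\mathcal R_>=(I-P)\mathcal R$ and $w^0=(I-P)u^0$. By Lemma 1,

$$
\|\mathcal R_>f\|\le e^{-\ell},\qquad\|w^0\|\le T^C,\tag{8}
$$

where $f$ acts by multiplication. Thus $u=(I-\mathcal R_>f)^{-1}(Pu+w^0)$. For a low-frequency process $a=Pa$ and $c\in\mathbb C$, define

$$
\mathcal T_f(a,c)=Pf\,(I-\mathcal R_>f)^{-1}(a+cw^0).\tag{9}
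$$

This linear operator has norm at most $T^C$, and it determines the law of the data in a stable way.

**Lemma 2.** *If $\|f\|_\infty,\|g\|_\infty\le L$, then $\mathbb E|\hat u^f_T(0)-\hat u^g_T(0)|\le T^C\|\mathcal T_f-\mathcal T_g\|$.*

*Proof.* Put $a=Pu^f$ and

$$
\tilde u=(I-\mathcal R_>g)^{-1}(a+w^0),\qquad h=P(fu^f-g\tilde u)=(\mathcal T_f-\mathcal T_g)(a,1).
$$

Checking low and high frequencies separately gives $\tilde u=u^0+\mathcal R(g\tilde u+h)$. Consequently $z=\tilde u-u^g$ solves

$$
z=\mathcal R(gz+h).\tag{10}
$$

Since $P\tilde u=Pu^f$, it suffices to bound $\mathbb E\|z_T\|_{L^1}$.

Second moments may grow exponentially in $T$, so we use them only over short intervals. Divide $[\delta,T]$ into at most $T^3$ intervals $I_j=[t_j,t_{j+1})$ of length at most $r/L^2$. Split the input as

$$
(a,1)=(0,1)+\sum_i(a\mathbf 1_{I_i},0).
$$

Let $h^i=(\mathcal T_f-\mathcal T_g)(a\mathbf 1_{I_i},0)$, and let $z^{ij}$ solve (10) with forcing $h^i\mathbf 1_{I_j}$. The right-hand side of (7) is at most $9r^{-1}\mathbb E|\phi|^2$. Summing over all frequencies and applying Gronwall's lemma on $I_j$ gives

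$$
\mathbb E\|z^{ij}_{t_{j+1}}\|_{L^2}^2\le\frac Cr\,\|\mathcal T_f-\mathcal T_g\|^2\;\mathbb E\int_{I_i}\|a_t\|_{L^2}^2\,{\rm d}t.\tag{11}
$$

This bound holds for any low-frequency input supported in $I_i$. On such inputs, all the linear maps involved commute with multiplication by indicators of events in $\mathcal F_{t_i}$. Hence (11) also holds conditionally on $\mathcal F_{t_i}$.

The density $u^f$ is non-negative. Its mass $Z_t=\hat u^f_t(0)$ is a martingale of mean one, with volatility at most $LZ_t$. For $t\in I_i$ it follows that

$$
\|a_t\|_{L^2}^2\le CK^dZ_t^2,\qquad\mathbb E[Z_t^2\mid\mathcal F_{t_i}]\le e\,Z_{t_i}^2 .
$$

We take square roots in the conditional form of (11) and then take expectations. This gives

$$
\mathbb E\|z^{ij}_{t_{j+1}}\|_{L^1}\le Cr^{-1/2}K^{d/2}\|\mathcal T_f-\mathcal T_g\|.
$$

After time $t_{j+1}$, the process $z^{ij}$ solves (5) with drift $g$, so the same bound holds at time $T$. The input $(0,1)$ is handled in the same way, without conditioning. Summing the at most $2T^6$ contributions proves the lemma. ∎

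### 3.2. Finite-dimensional approximation

**Lemma 3.** *For every fixed $A$ there is a linear space of operators, of dimension at most $e^{C_A\ell}$, which contains an element within distance $T^{-A}$ of each $\mathcal T_f$ with $\|f\|_\infty\le L$.*

*Proof.* Let $A'$ be a large constant. By Lemma 1, the frequencies above a sufficiently large power of $T$ contribute at most $T^{-A'}/2$ to the norms of $\mathcal R_>$ and $w^0$.

The remaining frequencies above $K$ lie in $O(\log T)$ dyadic shells. We cover the shell $|k|\asymp2^j$ by $Cr^{-d/2}$ disjoint cubes of side $c\sqrt r\,2^j$. For small $c$, the polydisc about the centre of such a cube, with radius equal to its side, lies in $\mathcal C$. Both functions in Lemma 1 are bounded by one on this polydisc. By Cauchy's estimates, their Taylor polynomials of degree $n$ in each variable have error at most $C2^{-n}$ on the cube.

Take $n$ to be a large multiple of $\log T$. We obtain finitely supported scalar functions $\varphi_1,\dots,\varphi_J$ of the frequency, operators $\mathcal R_j:\mathcal H^d\to\mathcal H$, and elements $w_j\in\mathcal H$, with

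$$
J\le C_{A'}\,r^{-d/2}(\log T)^{d+1}.
$$

The operator with symbol $\sum_j\varphi_j(k)\mathcal R_j$ is within $T^{-A'}$ of $\mathcal R_>$. The process with Fourier coefficients $\sum_j\varphi_j(k)w_j$ is within $T^{-A'}$ of $w^0$. None of these objects depends on $f$.

Truncate the Neumann series in (9) at order $m=\lceil A'\log T/\ell\rceil$ and insert these approximations. By (8), the error is at most $T^{C-A'}$, with $C$ independent of $A'$. We choose $A'=A+C$.

The components of $f$ and the multipliers $\varphi_j$ act only on the factor $L^2$. The $dJ$ components of the operators $\mathcal R_j$ act only on $\mathcal H$. In the Fourier basis, the approximation is therefore a matrix with at most $CK^{2d}$ entries. Each entry is a scalar linear combination of products of at most $m$ of these $dJ$ operators. In the column belonging to the scalar input, the products are applied to one of the $w_j$.

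Such matrices form a space of dimension at most $CK^{2d}(dJ)^{m+2}$. Since $\log(r^{-1}\log T)=\ell^2/\log T\le2\ell$, the logarithm of this dimension is at most

$$
C_A\Big(\ell+\Big(1+\frac{\log T}\ell\Big)\frac{\ell^2}{\log T}\Big)\le4C_A\ell .\qquad∎
$$

### 3.3. Proof of Theorem 1 and Corollary 1

A ball of radius $T^C$ in a complex normed space of dimension $n_0$ is covered by $(3T^{C+A})^{2n_0}$ balls of radius $T^{-A}$. By Lemma 3, the drifts therefore fall into at most $\exp(e^{C_*\ell})$ classes, within each of which $\|\mathcal T_f-\mathcal T_g\|\le4T^{-A}$. For a sufficiently large fixed $A$, Lemma 2 bounds the total variation distance within a class by $T^{-2}/2$. We select one drift from each class and undo the two reductions. This proves Theorem 1.

For the corollary, Theorem 1 gives

$$
\mathbb P^T_f\big(\operatorname{dist}(f,\tilde f)\le\varepsilon\big)\le T^{-2}+\sum_{j=1}^n\mathbb P^T_{f_j}\big(\operatorname{dist}(f,\tilde f)\le\varepsilon\big)
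$$

whenever $\|f\|_\infty\le\log T$. Integrating in $f$ and using Fubini's theorem and (3), we find

$$
\int_{\|f\|_\infty\le\log T}\mathbb P^T_f\big(\operatorname{dist}(f,\tilde f)\le\varepsilon\big)\,\Pi_0({\rm d}f)\le T^{-2}+n\exp(-\varepsilon^{-\gamma}).\tag{12}
$$

For $\varepsilon=\varepsilon_T$, the last term is at most $\exp(1-e^\ell)\le T^{-2}$. ∎

## 4. Estimation of gradient drifts

We now work under the assumptions of Theorem 2. After rescaling time, $Q=I$. Fix $\alpha\in(0,1)$ with $1+\alpha<s$. Let $\mathcal D_L$ be the set of drifts $f=\nabla F$ with $F$ periodic of mean zero and $\|f\|_{C^{1+\alpha}}\le L$. For such a drift, put

$$
U_f=\tfrac12(\Delta F+|\nabla F|^2),\qquad\psi_f=e^F/\|e^F\|_{L^2}.
$$

Then $\|U_f\|_{C^\alpha}\le C_L$, and $\psi_f^2$ is the invariant density of the signal on the torus. Inner products are conjugate-linear in the first argument.

### 4.1. Operators accessible from the data

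For $t\ge0$ and $v,\xi\in\mathbb R^d$, define on $L^2$ the operator

$$
S_f(t,v,\xi)=\exp\Big(t\big[\tfrac12(\nabla-i\xi)^2+v\cdot\nabla-U_f\big]\Big).
$$

Let $M(t,v,\xi)$ be the same operator without the potential:

$$
M(t,v,\xi)e_k=\exp\big(-\tfrac t2|k-\xi|^2+it\,v\cdot k\big)\,e_k .
$$

A *word* $\omega$ is a finite sequence of triples $(t_j,v_j,\xi_j)$. It has duration $\sum t_j$ and energy $E(\omega)=\sum t_j(|v_j|^2+|\xi_j|^2)$. We write $S_f(\omega)$ for the ordered product of the corresponding operators.

A *probe* $\mathsf A$ is a complex measure on words of bounded duration. Its operator and its cost are

$$
\mathsf A_f=\int S_f(\omega)\,\mathsf A({\rm d}\omega),\qquad\operatorname{cost}(\mathsf A)=\int e^{\beta E(\omega)}\,|\mathsf A|({\rm d}\omega),
$$

where $\beta\ge1$ depends only on $R$ and is fixed in the next proof. Concatenation of probes multiplies their operators and at most multiplies their costs. Since $S_f(t,v,\xi)^*=S_f(t,-v,\xi)$, every probe has an adjoint of the same cost.

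**Lemma 4.** *For every probe $\mathsf A$ of duration at most one and every integer $T\ge1$, there is an estimator of $\langle\psi_f,\mathsf A_f\psi_f\rangle$, based on $Y_{[0,T]}$, with mean squared error at most $C_L\operatorname{cost}(\mathsf A)^2/T$ for all $f\in\mathcal D_L$.*

*Proof.* Regard a word as a pair of step functions $v,\xi$ on $[0,1]$, extended by zero. Put $\zeta=v-i\xi$ and

$$
\Theta(\omega)=\exp\Big(\int_0^1\zeta\cdot{\rm d}Y-\frac12\int_0^1\big(\zeta^{\rm T}(I+R)\zeta+|\xi|^2\big){\rm d}t\Big).
$$

Averaging over the measurement error replaces $Y$ by $X$ and removes $R$. For constant $\zeta$, the resulting multiplicative functional defines a semigroup with generator

$$
\tfrac12\Delta+f\cdot\nabla+\zeta\cdot(\nabla+f)-\tfrac12|\xi|^2=\psi_f^{-1}\big[\tfrac12(\nabla-i\xi)^2+v\cdot\nabla-U_f\big]\psi_f .
$$

Hence $\Theta(\omega)$ has stationary mean $\langle\psi_f,S_f(\omega)\psi_f\rangle$.

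From $2v\cdot f\le|v|^2+L^2$ and Gaussian integration, its second moment is at most $C_Le^{2\beta E(\omega)}$ for every starting point, with a suitable $\beta=\beta(R)$. Thus $\int\Theta\,{\rm d}\mathsf A$ has $L^2$ norm at most $C_L\operatorname{cost}(\mathsf A)$.

We average this statistic over the $T$ unit intervals. The signal on the torus satisfies a Doeblin condition, uniformly over $\mathcal D_L$. After subtracting the stationary mean, the mixed moment of the $i$th and $j$th terms is therefore at most $C_L\operatorname{cost}(\mathsf A)^2e^{-c_L|i-j|}$. Summation proves the claim. ∎

The next lemma separates the potential from the free evolution. The probes do not depend on the drift.

**Lemma 5.** *Fix $a,b\ge1$. Let $N$ be large and suppose that*

$$
N^{-b}\le t\le1/\log N,\qquad t(|v|^2+|\xi|^2)\le b\log N.
$$

*There are two probes of duration at most $2t$ and cost at most $\exp(C\log^2N/\log(1/t))$ whose operators are within $N^{-a}$ of $M(t,v,\xi)$ and $U_fM(t,v,\xi)$, respectively. This holds for all $f\in\mathcal D_L$ once $N\ge N_0(L)$, and $C$ does not depend on $L$.*

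*Proof.* For $h\le1$, the Feynman–Kac formula reads

$$
S_f(h,y,0)\phi(x)=\mathbb E\Big[e^{-\int_0^hU_f(x+yu+W_u){\rm d}u}\,\phi(x+yh+W_h)\Big].
$$

Hölder continuity of $U_f$ and Minkowski's inequality give

$$
\|S_f(h,y,0)-(1-hU_f)M(h,y,0)\|\le C_Lh\,(\sqrt h+|y|h)^\alpha .\tag{13}
$$

Let $\theta=1/(4\beta)$ and $y\sim{\rm N}(0,\theta h^{-1}I)$. Then $\mathbb E\,M(h,y,0)=M((1+\theta)h,0,0)$. By (13),

$$
\widetilde U:=\frac{\mathbb E\,S_f(h,y,0)-S_f((1+\theta)h,0,0)}{\theta h}=U_f\,M((1+\theta)h,0,0)+O_L(h^{\alpha/2}).
$$

This is the operator of a probe of duration at most $2h$. Its cost is at most $C/h$, because $\mathbb E\,e^{\beta h|y|^2}=2^{d/2}$.

Abbreviate $M_u=M(u,v,\xi)$ and $S_u=S_f(u,v,\xi)$. Since $1-e^{-h|k|^2}\le\sqrt h\,|k|$, we have

$$
\|(\widetilde U-U_f)M_u\|\le C_Lh^{\alpha/2}(|\xi|+u^{-1/2}),\qquad0<u\le t.\tag{14}
$$

Duhamel's formula therefore gives, for $t'\le t$,

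$$
M_{t'}=S_{t'}+\int_0^{t'}S_{t'-u}\,\widetilde U\,M_u\,{\rm d}u+O_L\big(h^{\alpha/2}(1+|\xi|)\big).
$$

Iterate this identity $n=\lceil4a\log N/\log(1/t)\rceil$ times, and drop the term which still contains $M$. For large $N$ we have $C_Lt\le\sqrt t$. The dropped term then has norm at most $(C_Lt)^n\le N^{-2a}$, and the other errors sum geometrically.

Choose $h=N^{-C'}$, with $C'=C'(a,b,\alpha)$ so large that these errors, and (14) at $u=t$, are $O_L(N^{-2a})$. The retained terms form a probe for $M_t$ of cost at most $n(C/h)^nN^{\beta b}$. Multiplication by $\widetilde U$ on the left gives the probe for $U_fM_t$. Both have duration at most $t+2nh\le2t$. ∎

### 4.2. Reaching the Fourier modes

We next steer $\psi_f$ to any prescribed mode $e_k$ with $|k|\le K$. The state passes through $m$ high-frequency windows and then returns to low frequencies. Each transition uses a new band of Gaussian coefficients. Within each window, a spatial shift provides a number of essentially different choices which is a power of $\log K$. About $\log K/\log\log K$ steps thus provide more choices than there are target modes.

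Fix an integer $D\ge22d$ with $D(1+s-d/2)\ge40d$. For a large integer $K$, set

$$
N=K^D,\qquad m=\Big\lceil\frac{14\log K}{\log\log K}\Big\rceil,\qquad w=\sqrt{2400\,s\log N}.
$$

We shall repeatedly use that

$$
C^m=K^{o(1)},\qquad w^m=K^{7+o(1)},\qquad(\log N)^m=K^{14+o(1)}.\tag{15}
$$

Put $N_i=4^iN$ for $1\le i\le m$, put $N_0=N_{m+1}=0$, and let $\nu_i=N_{i+1}-N_i$. With $\mathbf e_1,\dots,\mathbf e_d$ the unit vectors, define the windows in $\mathbb Z^d$ by

$$
\mathcal W_0=\{0\},\qquad\mathcal W_i=\{|k-N_i\mathbf e_1|\le N_i/20\}\quad(1\le i\le m),\qquad\mathcal W_{m+1}=\{|k|\le K^2\}.
$$

Let $P_i$ be the corresponding Fourier projections. For $0\le i\le m$, define the band

$$
\mathcal B_i=\{n\in\mathbb Z^d:|n-\nu_i\mathbf e_1|\le|\nu_i|/8\}.
$$

The sets $\pm\mathcal B_i$ are pairwise disjoint, and they do not meet $\{|n|\le N/6\}$. The difference set $\mathcal W_{i+1}-\mathcal W_i$ lies within $|\nu_i|/12$ of $\nu_i\mathbf e_1$. Its $N/6$-neighbourhood is therefore contained in $\mathcal B_i$.

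Let ${\rm d}v$ be the uniform probability measure for $v=(v_1,\dots,v_m)\in\prod_i[-N_i,N_i]^d$. With $t_i=w^2/N_i^2$, define

$$
M_0=P_0,\qquad M_i=M(t_i,v_i,N_i\mathbf e_1)\quad(1\le i\le m),\qquad M_{m+1}=M(K^{-2},0,0).
$$

Then $\|(I-P_i)M_i\|\le N^{-3s}$ for all $i$. Lemma 5 applies to $M_1,\dots,M_{m+1}$. It also applies to $M_0$, which is the average of $M(t,y,0)$ over $y\in[0,2\pi/t]^d$ for $t=1/\log N$.

Taking $a=3s$ and $\kappa_i=|\nu_i|^{1-s}$, we obtain probes whose operators are within $N^{-1-s}$ of

$$
\kappa_i^{-1}M_{i+1}U_fM_i,\qquad0\le i\le m.\tag{16}
$$

Let $\mathsf A^v$ be their product, with $i=0$ acting first. Its duration tends to zero. The first factor costs at most $\exp(C\log^2N/\log\log N)$, and each other factor costs at most $N^C$. Hence

$$
\operatorname{cost}(\mathsf A^v)\le\exp\big(C\log^2K/\log\log K\big).\tag{17}
$$

**Lemma 6 (Controllability).** *For $\Pi_0$-almost every $f$, all sufficiently large $K$ and all $|k|\le K$, there is a function $c_k$ with $\|c_k\|_{L^2({\rm d}v)}\le N^d$ such that*

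$$
\Big\|\int c_k(v)\,\mathsf A^v_f\psi_f\,{\rm d}v-e_k\Big\|_{L^2}\le K^{-20d}.
$$

*Proof.* Probabilities and expectations in this proof refer to the prior.

*Step 1: reduction to a multilinear form.* Let $F_{\rm lo}$ and $F_i$ be the parts of $F$ with frequencies in $\{|n|\le N/6\}$ and in $\mathcal B_i$. These functions are independent. Put

$$
\eta_i=\frac{\Delta F_i}{2\kappa_i},\qquad\tilde\eta_i=\eta_i+\frac{\nabla F_{\rm lo}\cdot\nabla F_i}{\kappa_i}.
$$

The coefficients $\hat\eta_i(n)$, $n\in\mathcal B_i$, are independent circular Gaussians with variances $\lambda_{i,n}^2\asymp|\nu_i|^{-d}$.

A stationary Gaussian trigonometric polynomial of degree $n$ and variance $\sigma^2$ exceeds $y\sigma$ in supremum norm with probability at most $Cn^de^{-cy^2}$. This follows from Bernstein's inequality and a union bound over a grid. We apply it to the bands and to the dyadic blocks of $F$. With probability $1-O(K^{-2})$,

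$$
\|\nabla F_{\rm lo}\|_\infty\le\log N,\qquad\|\nabla(F-F_{\rm lo})\|_\infty\le N^{-s}\log N,\qquad\max_i\|\tilde\eta_i\|_\infty\le\log N.\tag{18}
$$

The frequency supports give the exact identity

$$
P_{i+1}U_fP_i=P_{i+1}\Big(\kappa_i\tilde\eta_i+\tfrac12|\nabla(F-F_{\rm lo})|^2\Big)P_i .
$$

Also $\kappa_i=N^{1-s}K^{o(1)}$. On the event (18), the $i$th factor of $\mathsf A^v_f$ therefore differs from $P_{i+1}M_{i+1}\tilde\eta_iM_iP_i$ by at most $N^{-1-s}K^{o(1)}$. Both operators have norm at most $2\log N$. Telescoping the product and using (15), we obtain

$$
\Big\|\mathsf A^v_f\psi_f-\hat\psi_f(0)\sum_{|k|\le K^2}e^{-|k|^2/(2K^2)}\,\tilde b_k(v)\,e_k\Big\|\le K^{15}N^{-1-s}.\tag{19}
$$

Here

$$
\tilde b_k(v)=\sum_{k_1\in\mathcal W_1,\dots,k_m\in\mathcal W_m}\ \prod_{i=0}^m\widehat{\tilde\eta_i}(k_{i+1}-k_i)\prod_{i=1}^m\mu_i(k_i)\,e^{2it_iv_i\cdot k_i},
$$

with $k_0=0$, $k_{m+1}=k$ and $\mu_i(n)=\exp(-t_i|n-N_i\mathbf e_1|^2)$. Let $b_k$ be the same expression with $\eta_i$ in place of $\tilde\eta_i$.

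*Step 2: the Gram matrix.* Put $\mathcal G_{kl}=\int b_k\overline{b_l}\,{\rm d}v$ and $\chi_i(n)=\int e^{2it_iv_i\cdot n}{\rm d}v$. The function $\chi_i$ is a product of $d$ sinc functions of width comparable to $N_i/w^2$. Thus

$$
\sum_{n\in\mathcal W_i}\mu_i(n)^2\asymp(N_i/w)^d,\qquad\sum_{n\in\mathbb Z^d}\chi_i(n)^2\le C(N_i/w^2)^d.\tag{20}
$$

Summing over paths $(k_i)$ from $0$ to $k$ and $(k_i')$ from $0$ to $l$, with increments $n_i$ and $n_i'$, we have

$$
\mathcal G_{kl}=\sum\ \prod_{i=0}^m\hat\eta_i(n_i)\overline{\hat\eta_i(n_i')}\ \prod_{i=1}^m\mu_i(k_i)\mu_i(k_i')\chi_i(k_i-k_i').
$$

Only identical paths contribute to the mean. Hence $\mathbb E\mathcal G$ is diagonal, and (20) gives

$$
\mathbb E\mathcal G\ge\Gamma I,\qquad\Gamma=c^{m+1}N^{-d}w^{-dm}=N^{-d}K^{-7d+o(1)}.
$$

For each $i$, the centred variables

$$
\hat\eta_i(n)\overline{\hat\eta_i(n')}-\delta_{nn'}\lambda_{i,n}^2
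$$

are orthogonal as the ordered pair $(n,n')$ varies, with squared norms $\lambda_{i,n}^2\lambda_{i,n'}^2$. Split every factor of $\mathcal G_{kl}$ into its mean and its centred part. This writes $\mathcal G_{kl}-\mathbb E\mathcal G_{kl}$ as an orthogonal sum, indexed by the non-empty set $S\subset\{0,\dots,m\}$ of centred factors.

If $S=\{0,\dots,m\}$, distinct pairs of paths give orthogonal terms. By (20), the second moment of this component is at most

$$
C^{m+1}\prod_{i=0}^m|\nu_i|^{-2d}\prod_{i=1}^m\Big(\frac{N_i}w\cdot\frac{N_i}{w^2}\Big)^d\le K^{o(1)}\,\Gamma^2w^{-dm}.
$$

If $S$ is a proper subset, the second moment is a sum over two increments in each band. They are $(n_i,n_i')$ for $i\in S$, and $(n_i,n_i'')$ for $i\notin S$, where $n_i''$ comes from expanding the square. They satisfy

$$
\sum_Sn_i+\sum_{S^c}n_i=k,\qquad\sum_Sn_i'+\sum_{S^c}n_i=l,\qquad\sum_Sn_i+\sum_{S^c}n_i''=k .
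$$

Since $S$ and $S^c$ are non-empty, these relations determine one $n_i$, one $n_i'$ and one $n_j''$ from the remaining variables. Each summand has modulus at most $C^{m+1}\prod_i|\nu_i|^{-2d}$. Moreover, $\#\mathcal B_i\le|\nu_i|^d$ and $|\nu_i|\ge N$. The second moment is therefore at most $C^{m+1}N^{-3d}$.

There are fewer than $2^{m+1}$ subsets and $O(K^{4d})$ matrix entries. Consequently

$$
\Gamma^{-2}\,\mathbb E\|\mathcal G-\mathbb E\mathcal G\|_{\rm HS}^2\le K^{4d+o(1)}\big(K^{-7d}+K^{14d}N^{-d}\big)\le K^{-2}.
$$

By Markov's inequality, $\mathcal G\ge\Gamma I/2$ with probability $1-O(K^{-2})$.

*Step 3: conclusion.* Condition on $F_{\rm lo}$, and assume the first bound in (18). Then $\tilde\eta_i=(I+E_i)\eta_i$, where $E_i=2\nabla F_{\rm lo}\cdot\nabla\Delta^{-1}$ has norm at most $N^{-1}\log N$ on the band $\mathcal B_i$.

The difference $\tilde b_k(v)-b_k(v)$ is obtained by applying a linear functional to

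$$
\Big(\bigotimes_i(I+E_i)-I\Big)\bigotimes_i\eta_i .
$$

This functional has squared norm $\prod_i\sum_n\mu_i(n)^2$. The covariance of $\bigotimes_i\eta_i$ is at most $C^{m+1}\prod_i|\nu_i|^{-d}$ times the identity. Hence

$$
\mathbb E\big[|\tilde b_k(v)-b_k(v)|^2\,\big|\,F_{\rm lo}\big]\le K^{o(1)}\,\Gamma\,\big((1+N^{-1}\log N)^{m+1}-1\big)^2\le K^{o(1)}\,\Gamma N^{-2}.
$$

It follows that $\sum_k\|\tilde b_k-b_k\|^2_{L^2({\rm d}v)}\le\Gamma/25$ with probability $1-O(K^{-2})$.

By the Borel–Cantelli lemma, almost surely all the above events hold for every large $K$. The map $z\mapsto\sum z_k\tilde b_k$ then has smallest singular value at least $\sqrt\Gamma/2$. So there are dual functions $c_k'$ with

$$
\int c_k'\tilde b_l\,{\rm d}v=\delta_{kl}\quad(|k|,|l|\le K^2),\qquad\|c_k'\|\le N^{d/2}K^{4d}.
$$

For $|k|\le K$ put $c_k=e^{|k|^2/(2K^2)}c_k'/\hat\psi_f(0)$, noting that $\hat\psi_f(0)>0$. Then $\|c_k\|\le N^d$ for large $K$. By (19), the error in the lemma is at most $C_fK^{4d+15}N^{-(1+s-d/2)}\le C_fK^{-21d}$. ∎

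### 4.3. Identification of the drift

Let $\mathsf B$ range over the following $O(K^d)$ probes: the empty word, and the probes of Lemma 5, with $a=1$, for

$$
M(K^{-2},0,k)\quad(|k|\le K)\qquad\text{and}\qquad U\,M(K^{-2},0,0).
$$

For a drift $g$, define

$$
\Psi_g(\mathsf B,v,v')=\big\langle\mathsf A^v_g\psi_g,\ \mathsf B_g\mathsf A^{v'}_g\psi_g\big\rangle .
$$

We give these functions the $L^2$ norm for the product of counting measure with ${\rm d}v\,{\rm d}v'$.

**Lemma 7 (Stability).** *For $\Pi_0$-almost every $f$, every $L$ and all $K\ge K_0(f,L)$,*

$$
g\in\mathcal D_L,\quad\|\Psi_f-\Psi_g\|\le N^{-2d-1}\qquad\Longrightarrow\qquad\operatorname{dist}(f,g)\le K^{-\alpha/2}.
$$

*Proof.* Constants may depend on $f$ and $L$. Let $\varepsilon=K^{-20d}$. Take the functions $c_k$ which Lemma 6 provides for $f$, and use them with the drift $g$:

$$
u_k=\int c_k(v)\,\mathsf A^v_g\psi_g\,{\rm d}v .
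$$

Lemma 6 and the Cauchy–Schwarz inequality give

$$
\langle u_k,\mathsf B_gu_l\rangle=\langle e_k,\mathsf B_fe_l\rangle+O(\varepsilon),\qquad|k|,|l|\le K.\tag{21}
$$

In particular, $\|u_k\|^2$ and $\langle u_k,M(K^{-2},0,k)u_k\rangle$ both equal $1+O(\varepsilon)$. Subtracting them, we find

$$
\sum_n\big(1-e^{-|n-k|^2/(2K^2)}\big)\,|\hat u_k(n)|^2=O(\varepsilon).
$$

Hence $u_k=\theta_ke_k+O(K\sqrt\varepsilon)$ in $L^2$, with $|\theta_k|=1$. The last probe in (21) now gives

$$
\overline{\theta_k}\,\theta_l\,\hat U_g(k-l)=\hat U_f(k-l)+O(K\sqrt\varepsilon).\tag{22}
$$

Given the other independent coefficients, $\hat U_f(\mathbf e_j)$ is a non-constant real-affine function of $\hat F_{\mathbf e_j}$. It is therefore non-zero almost surely. Define $\tau$ by $e^{i\tau_j}=\overline{\theta_{\mathbf e_j}}\theta_0$. Applying (22) with $k-l=\mathbf e_j$ shows that

$$
\overline{\theta_{l+\mathbf e_j}}\,\theta_l=e^{i\tau_j}+O(K\sqrt\varepsilon).
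$$

Multiplication along a shortest lattice path from $0$ to $k$ gives $\overline{\theta_k}\theta_0=e^{ik\cdot\tau}+O(K^2\sqrt\varepsilon)$.

Let $\tilde g=g(\cdot+\tau)=\nabla\tilde F$. We use (22) with $l=0$ for the modes $|k|\le K$, and the $C^\alpha$ bounds for the others. This yields

$$
\|U_f-U_{\tilde g}\|_{L^2}\le C\big(K^{2+d/2}\sqrt\varepsilon+K^{-\alpha}\big)\le CK^{-\alpha}.
$$

Finally,

$$
\nabla\cdot\big(e^{F+\tilde F}\nabla(F-\tilde F)\big)=2e^{F+\tilde F}(U_f-U_{\tilde g}).
$$

Testing with $F-\tilde F$ and applying the Poincaré inequality gives $\|f-\tilde g\|_{L^2}\le CK^{-\alpha}$. ∎

### 4.4. Proof of Theorem 2

We work under the joint law of $f\sim\Pi_0$ and $Y$.

For the lower bound, apply Corollary 1 to a draw from the posterior. The variables

$$
\mathbf 1_{\{\|f\|_\infty\le\log T\}}\,\Pi_T\big(g:\operatorname{dist}(f,g)\le\varepsilon_T\big)
$$

have expectations at most $2T^{-2}$. They therefore tend to zero almost surely along the integers, and the indicator is eventually one.

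For the upper bound, let $T_j=2^j$ and $K=K_j=\lfloor\exp(c_1\ell_{T_j})\rfloor$. Then

$$
\log^2K/\log\log K=(2c_1^2+o(1))\log T_j .
$$

We apply Lemma 4 to the probes $(\mathsf A^v)^*\mathsf B\mathsf A^{v'}$, whose duration is less than one. By (17), this gives a statistic $\Psi^{(j)}$ of $Y_{[0,T_j]}$ such that, for every true drift $f\in\mathcal D_L$,

$$
\mathbb E_f\|\Psi^{(j)}-\Psi_f\|^2\le C_LT_j^{-1}\exp\big(C\log^2K/\log\log K\big).
$$

Fix $c_1$ small, independently of $L$. Let $Z_j$ be the indicator of the event

$$
f\in\mathcal D_L,\qquad\|\Psi^{(j)}-\Psi_f\|>N^{-2d-1}/2 .
$$

Since $N=T_j^{o(1)}$, Chebyshev's inequality gives $\mathbb EZ_j\le T_j^{-1/2}$ for large $j$. By the Borel–Cantelli lemma and Doob's maximal inequality, almost surely for all large $j$,

$$
Z_j=0,\qquad\sup_{T\ge T_j}\mathbb E[Z_j\mid Y_{[0,T]}]\le1/j .
$$

The conditional expectation is the posterior mass of those $g\in\mathcal D_L$ for which $\|\Psi^{(j)}-\Psi_g\|>N^{-2d-1}/2$. If $f\in\mathcal D_L$, the triangle inequality shows that Lemma 7 applies to every other $g\in\mathcal D_L$. For $T_j\le T<T_{j+1}$ and large $j$, we have $K_j^{-\alpha/2}\le e^{-c\ell_T}$ with $c=c_1\alpha/4$.

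Thus, almost surely, for every sufficiently large integer $L$,

$$
\limsup_{T\to\infty}\Pi_T\big(g:\operatorname{dist}(f,g)>e^{-c\ell_T}\big)\le\lim_{T\to\infty}\Pi_T(\mathcal D_L^c)=\mathbb P\big(f\notin\mathcal D_L\mid Y_{[0,\infty)}\big).
$$

The equality is the martingale convergence theorem. The right-hand side tends to zero almost surely as $L\to\infty$. ∎

### 4.5. Discussion

Theorem 1 is itself sharp up to the constant $C_*$ for the observation model of Theorem 2. Indeed, (12) holds for any family $f_1,\dots,f_n$ with the covering property. For a posterior draw and $\varepsilon=e^{-c\ell_T}$, its left-hand side tends to one. This forces $\log n\ge e^{\gamma c\ell_T}-1$ for large $T$.

The translation cannot be estimated consistently when $R$ is positive definite, although $X_0$ is known. Translating the drift has the same effect on the increments as changing the starting point. For two starting points, the laws of the increments on $[0,1]$ are equivalent, and both conditional laws of $X_1$ have positive densities. By the Markov property, the laws on $[0,\infty)$ are equivalent as well.

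Corollary 1 applies to every algorithm. This includes the ensemble Kalman–Bucy filter of [1], with any ensemble size and discretisation. A better filter therefore cannot restore a polynomial rate at a fixed measurement error. Theorem 2 concerns the exact posterior, which the feedback particle filter of [1] is designed to represent. Under its assumptions, the drift is identified up to translation at every fixed noise level. We do not claim that an ensemble approximation attains this rate.

## 5. Conclusions

We have shown that noisy increments of a periodic diffusion distinguish only $\exp(T^{o(1)})$ data laws up to time $T$. Under priors with a polynomial small-ball exponent, this excludes polynomial rates unless the measurement error is polynomially small. For the Gaussian gradient models of Theorem 2, the posterior error is $\exp(-\Theta(\sqrt{\log T\log\log T}))$. It remains open to find the constant in the exponent, and to prove matching upper bounds for non-gradient velocity fields and for partial observations.

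## Appendix A. The Zakai equation for bounded drifts

We verify the facts about (5) used in Section 3. See [21, Chapter 3] and [1, Appendix A] for the general theory.

Under the law with zero drift, $X=\rho B+\sqrt r\,B'$, where $B'$ is a Brownian motion independent of $B$. Fix $t_0\ge\delta$ and an $\mathcal F_{t_0}$-measurable function $\varphi$ with $\mathbb E\|\varphi\|_{L^2}^2<\infty$. Let $X^x_t=x+X_t-X_{t_0}$, and let $\mathcal E^x_t$ be the stochastic exponential of $\int_{t_0}^tf(X^x)\cdot{\rm d}X$. Define $u_t$ by

$$
\int\phi\,u_t\,{\rm d}x=\int\varphi(x)\,\mathbb E\big[\mathcal E^x_t\,\phi(X^x_t)\,\big|\,\mathcal F_t\big]{\rm d}x .
$$

The map $x\mapsto X^x_t$ is a translation. The Cauchy–Schwarz inequality and $\mathbb E[\mathcal E^x_t\mid\mathcal F_{t_0}]=1$ therefore give

$$
\mathbb E\|u_t\|_{L^2}^2\le e^{L^2(t-t_0)}\,\mathbb E\|\varphi\|_{L^2}^2,\qquad\mathbb E\|u_t\|_{L^1}\le\mathbb E\|\varphi\|_{L^1}.
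$$

For smooth $\phi$, Itô's formula yields

$$
{\rm d}\big(\mathcal E^x\phi(X^x)\big)=\mathcal E^x\big(\tfrac12\Delta\phi+f\cdot\nabla\phi\big){\rm d}t+\mathcal E^x(\nabla\phi+f\phi)\cdot\big(\rho\,{\rm d}B+\sqrt r\,{\rm d}B'\big).
$$

Conditioning on $\mathcal F_t$ removes the integral against $B'$. Hence $u$ solves (5) with initial value $\varphi$. Square-integrable solutions are unique, by (7) summed over frequencies and Gronwall's lemma. The same estimate and Picard iteration give existence and uniqueness for the forced equation (10).

Finally, $u^0_\delta$ is the conditional density of $X_\delta$ on the torus given $\mathcal F_\delta$. With $t_0=\delta$ and $\varphi=u^0_\delta$, the solution is non-negative, and Girsanov's theorem identifies $\hat u_T(0)$ as the likelihood of $B_{[0,T]}$.
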